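# Convexity Suffices: A dimension-free entropy inequality for free transport with log-concave velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee showed that along a free flight the relative entropy of the velocity given the position, measured against a Gaussian, never exceeds the sum of its values at the two ends. We ask whether the Gaussian is needed. We prove that the inequality holds, up to an absolute factor, for every log-concave reference density in every dimension. In particular, $I(X+tV;V)\le C\,[I(X;V)+I(X+V;V)]$ for $t\in[0,1]$ whenever $V$ is log-concave, with no assumption on $X$ or on its dependence on $V$. The factor cannot be $1$, and log-concavity cannot be dropped. The main step is a comparison of independent interest: adding log-concave noise to an arbitrary random vector raises its entropy by the same amount, up to absolute factors, as adding Gaussian noise with the same covariance. The proof combines a curvature bound for a metric on phase space built from the moment map, stochastic localization of the velocity, and the Kannan–Lovász–Simonovits theorem. We deduce that bilinear averages over all convex bodies are contractions from $L^p\times L^p$ to $L^{p/2}$ for an absolute $p<2$, and we compare the acceptance rates of random-walk Metropolis proposals on arbitrary targets.

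## 1. Introduction

Let a particle in $\mathbb R^d$ have random position $X$ and velocity $V$, and let it fly freely. For a probability density $g$ on $\mathbb R^d$, put
$$\mathcal E_g(t)=\mathrm{KL}\big(\mathrm{Law}(X+tV,V)\,\big\|\,\mathrm{Law}(X+tV)\otimes g\big).$$
This is the distance at time $t$ from local equilibrium with velocity law $g$. Bou-Rabee [6, Proposition 3.1] proved that if $g$ is Gaussian, then
$$\mathcal E_g(t)\le \mathcal E_g(0)+\mathcal E_g(1),\qquad 0\le t\le1. \tag{1.1}$$
This inequality is what allows him to carry Lu's entropic hypocoercivity [21] over to a splitting scheme.

Both proofs of (1.1) in [6] rest on the Brownian bridge, which has no counterpart for, say, the uniform law on a convex body. The same paper shows by a two-point example that the analogue of (1.1) for mutual information is false. This suggests a question: is (1.1) a property of the Gaussian, or a consequence of convexity? We show that, up to an absolute factor, it is a consequence of convexity.

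### 1.1. The inequality and the main result

Theorem 1 states that for every $d$, every log-concave density $g$ on $\mathbb R^d$ and every pair $(X,V)$,
$$\mathcal E_g(t)\le C(1+t^2)\big(\mathcal E_g(0)+\mathcal E_g(1)\big),\qquad t\in\mathbb R. \tag{1.2}$$
The constant is absolute. No smoothness, symmetry or strong convexity of $g$ is assumed.

Theorem 2 gives the reason. If the two endpoint values are small, then $X$ is nearly unaffected by *Gaussian* noise with the covariance $\Sigma$ of $g$. With $\mathrm h$ the differential entropy and $G$ an independent standard Gaussian vector,
$$\mathrm h(X+\Sigma^{1/2}G)-\mathrm h(X)\le C\big(\mathcal E_g(0)+\mathcal E_g(1)\big). \tag{1.3}$$
For $V'\sim g$ independent of $X$, this and an easier converse give
$$\mathrm h(X+V')-\mathrm h(X)\asymp \mathrm h(X+\Sigma^{1/2}G)-\mathrm h(X) \tag{1.4}$$
with absolute constants, for every $X$ of finite entropy.

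### 1.2. Ingredients of the proof

There are four.

*(a) A curvature bound on phase space.* The moment map of $g$ defines a Riemannian metric on velocities with Bakry–Émery curvature at least $\frac12$, by a theorem of Kolesnikov [18]. We measure displacements of the position with the same velocity-dependent metric. The third derivatives of the moment map cancel, and phase space has curvature at least $-\frac12$ (Lemma 3.2). This lets us replace a dependent velocity by an independent one, at a cost involving the Fisher information of the position.

*(b) Independent velocities.* A bounded Stein kernel shows that adding $V'$ either produces entropy or removes a fixed fraction of the Fisher information. Integrating along the heat flow gives the lower bound in (1.4) (Proposition 4.1).

*(c) A bound at one scale.* Together, (a) and (b) bound the Fisher information of $X+\Sigma^{1/2}G$. The bound needs only that the conditional velocity laws be close in Wasserstein distance to laws of small relative entropy (Proposition 4.2).

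*(d) Summation over scales.* We reveal $V$ gradually by Eldan's stochastic localization [12]. The weakened costs of (c) are integrable along this process (Lemma 5.1), and the Fisher informations in (c) add up to at least a multiple of the left side of (1.3) (Lemma 5.2).

### 1.3. Sketch of the proof of Theorem 1

By (a), it suffices to prove (1.3). The left side of (1.3) is an integral of Fisher informations over all scales below that of $g$. Bounding each scale by the full right side would give a divergent sum. We therefore condition on a noisy observation of $V$. The reference density becomes a narrower log-concave density, and we apply (c) at its scale and in its shape. Structure of the velocity law at much finer scales is cheap in Wasserstein distance, so each part of the relative entropy is charged only a bounded number of times. This is (d).

### 1.4. The role of the Poincaré constant

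We use the recent theorem that isotropic log-concave measures have bounded Poincaré constant [5], conjectured by Kannan, Lovász and Simonovits. It enters in Proposition 4.1 and in the third-moment bound (2.5). Each step loses a fixed power of that constant, so Klartag's earlier bound [16] gives our two theorems with a power of $\log(2d)$ in place of $C$.

Some input of this depth is unavoidable in (1.4). If $X$ is an independent copy of $V'$, the left side is at most $d\log2$ [11]. Then (1.4) gives $\mathrm h(V')\ge \mathrm h(\Sigma^{1/2}G)-Cd$, which is the entropic form [4] of the slicing theorem [17].

### 1.5. Relation to the literature

*Free transport.* The closest result is (1.1). For log-concave $V$, it gives, with the slicing theorem, $I(X+tV;V)\le I(X;V)+I(X+V;V)+Cd$. The additive term makes this uninformative near equilibrium. To our knowledge, no bound of the form (1.2) was known for the log-concave class, even on the line.

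*Entropy of sums.* The entropy jump inequalities of Ball, Barthe and Naor [3] concern identically distributed summands, and the Gaussian comparisons of Bobkov and Madiman [4] have additive errors of order $d$. In (1.4) one summand is arbitrary and the comparison is multiplicative. The upper bound in (1.4) follows quickly from Kolesnikov's theorem, in the spirit of the Bayesian Cramér–Rao bounds of [2], and we include it for completeness. Our contribution is the lower bound and its extension (1.3) to dependent velocities.

*Bilinear averages.* Kenig and Stein [15] and Grafakos and Kalton [14] proved $L^1\times L^1\to L^{1/2}$ bounds for bilinear averages, with constants that depend on $d$. The dual form of (1.1) is such a bound for Gaussian averages with constant $1$ [6, Lemma 3.2]. Corollary 7.1 gives constant $1$, with target exponent below $1$, for all convex bodies.

*Moment maps.* We use the construction of Cordero-Erausquin and Klartag [10] and Fathi's observation [13] that it yields a Stein kernel. Doubling a Hessian metric is a classical construction in Kähler geometry. We have not seen it applied to free transport.

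### 1.6. Organization

Section 2 fixes notation and states the results. Sections 3, 4 and 5 contain ingredient (a), ingredients (b) and (c), and ingredient (d). Section 6 proves the theorems, Section 7 gives two applications, and Section 8 lists open problems. The appendices prove Lemma 3.1 and Proposition 2.1.

## 2. Setting and main results

### 2.1. Notation and assumptions

The letter $C$ denotes absolute constants that may change between occurrences. For matrices, $A:B=\operatorname{tr}(AB^\top)$, $\|A\|^2=A:A$ and $|v|_A^2=\langle Av,v\rangle$. If $Z$ has a smooth positive density $p$, its score is $\xi=\nabla\log p$, its Fisher matrix is $\mathsf J(Z)=\mathbb E\,\xi(Z)\xi(Z)^\top$, and $J(Z)=\operatorname{tr}\mathsf J(Z)$. The vector $G$ is standard Gaussian and independent of everything else. We write
$$X_r=X+\sqrt r\,G,\qquad F(X)=\mathrm h(X_1)-\mathrm h(X).$$
Put
$$\mathcal D_g(V|X)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(V|X)\,\|\,g)=I(X;V)+\mathrm{KL}(\mathrm{Law}\,V\,\|\,g).$$
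Then $\mathcal E_g(t)=\mathcal D_g(V|X+tV)$. We abbreviate
$$Y=X+V,\qquad \delta=\delta(X,V)=\mathcal E_g(0)+\mathcal E_g(1).$$
Adding independent noise to $X$ can only decrease $\mathcal E_g(t)$. If $(X,V)$ has finite second moments and $\mathrm h(X|V)>-\infty$, then $I(X+tV;V)=\mathrm h(X+tV)-\mathrm h(X|V)$, so
$$\mathcal E_g(t)=\mathcal E_g(0)+\mathrm h(X+tV)-\mathrm h(X). \tag{2.1}$$

The proofs use the following classes. Section 6 removes these restrictions.

- A density $g=e^{-\Psi}$ is *regular* if $\Psi\in C^\infty(\mathbb R^d)$ and $\alpha\,\mathrm{Id}\preceq\nabla^2\Psi\preceq\beta\,\mathrm{Id}$ for some $0<\alpha\le\beta$. It is *isotropic* if it has mean $0$ and covariance $\mathrm{Id}$.
- A pair $(X,V)$ is *smooth* if it has finite second moments and $X=X^\circ+N$, where $N$ is a nondegenerate Gaussian independent of $(X^\circ,V)$. It is *tame* if, in addition, $(X^\circ,V)$ is bounded. The same words apply to $X$ alone.

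### 2.2. Results used without proof

**(F1) Heat flow.** The Fisher matrix is convex in the law and decreases when an independent vector is added. For smooth $X$ we have $\frac{d}{dr}\mathrm h(X_r)=\frac12J(X_r)$. Hence $J(X_r)\le d/r$ and
$$\tfrac{r'-r}2J(X_{r'})\le \mathrm h(X_{r'})-\mathrm h(X_r)\le\tfrac{r'-r}2J(X_r),\qquad 0\le r\le r'. \tag{2.2}$$
For tame $X$, let $Z=X+S^{1/2}G$ have score $\xi$, and put $H=\nabla\xi(Z)$. The first and second derivatives of $S\mapsto\mathrm h(Z)$ in a symmetric direction $T$ are $\frac12T:\mathsf J(Z)$ and $-\frac12\mathbb E\operatorname{tr}(THTH)$. For $T=\mathrm{Id}$ these are the classical formulas for entropy along the heat flow. A linear change of variables gives them for $T\succ0$, and polarization gives them for all $T$.

**(F2) Curvature and transport** [22; 23, Chapters 17, 20–22]. Consider a complete weighted Riemannian manifold with reference measure $\mathfrak m$ and Bakry–Émery curvature at least $K$. Let $\mathcal H$ and $\mathcal I$ be entropy and Fisher information relative to $\mathfrak m$, and let $\mathcal W$ be the quadratic Wasserstein distance. On laws with finite second moments, $\mathcal H$ is $K$-convex along $\mathcal W$-geodesics, and
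$$\mathcal H(\sigma)-\mathcal H(\rho)\le\mathcal W(\sigma,\rho)\sqrt{\mathcal I(\sigma)}-\tfrac K2\mathcal W(\sigma,\rho)^2. \tag{2.3}$$
This also holds for infinite $\mathfrak m$ of polynomial volume growth [1, Section 9]. If $K>0$ and $\mathfrak m$ is a probability measure, then $\frac K2\mathcal W(\rho,\mathfrak m)^2\le\mathcal H(\rho)\le\frac1{2K}\mathcal I(\rho)$. These are the Talagrand and logarithmic Sobolev inequalities. In Euclidean space, (2.3) gives, for smooth $Z$ and any coupling,
$$\mathrm h(Z')\le\mathrm h(Z)+\big(J(Z)\,\mathbb E|Z-Z'|^2\big)^{1/2}. \tag{2.4}$$

**(F3) The KLS theorem** [5, Theorem 1.1]. There is an absolute constant $P\ge1$ such that $\operatorname{Var}_gf\le P\int|\nabla f|^2g$ for every isotropic log-concave $g$ and every locally Lipschitz $f$.

For such $g$, let $T_i=\int v_i\,vv^\top g(v)\,dv$. Then, for symmetric $M$,
$$\sum_i(T_i:M)^2\le4P\|M\|^2,\qquad\sum_iT_i^2\preceq4P\,\mathrm{Id}. \tag{2.5}$$
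Indeed, by Bessel's inequality the first sum is at most $\operatorname{Var}_g\langle Mv,v\rangle$, and (F3) applies. By duality, $\|\sum_iu_iT_i\|^2\le4P|u|^2$. The left side equals $\sum_i|T_iu|^2$ by symmetry of the tensor. Letwin [19] proved the variance bound used here with $8$ in place of $4P$.

### 2.3. Main results

**Theorem 1 (Free transport with log-concave velocities).** *There is an absolute constant $C_0$ such that for every $d\ge1$, every log-concave probability density $g$ on $\mathbb R^d$, all random vectors $X,V$ in $\mathbb R^d$ and all $t\in\mathbb R$,*
$$\mathcal E_g(t)\le C_0(1+t^2)\big(\mathcal E_g(0)+\mathcal E_g(1)\big).$$
*In particular, if $V$ has a log-concave density, then*
$$I(X+tV;V)\le C_0(1+t^2)\big(I(X;V)+I(X+V;V)\big).$$

The second statement is the first with $g$ the density of $V$.

**Proposition 2.1 (Sharpness).** *Let $d=1$.*

1. *Inequality (1.1) fails for the uniform density on an interval.*
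2. *Without log-concavity, no absolute constant works at $t=\frac12$.*
3. *The growth $t^2$ is optimal, even for Gaussian $g$.*

**Theorem 2 (Comparison with Gaussian noise).** *There is an absolute constant $C_1$ with the following property. Let $g$ be a log-concave probability density on $\mathbb R^d$ with covariance $\Sigma$, let $X$ be any random vector, and put $F_\Sigma(X)=I(G;X+\Sigma^{1/2}G)$.*

1. *For every $V$, possibly dependent on $X$, we have $F_\Sigma(X)\le C_1(\mathcal E_g(0)+\mathcal E_g(1))$.*
2. *If $V'\sim g$ is independent of $X$, then $C_1^{-1}F_\Sigma(X)\le I(V';X+V')\le3F_\Sigma(X)$.*

When $\mathrm h(X)$ is finite, these are (1.3) and (1.4).

## 3. A curvature bound on phase space

### 3.1. The moment map

**Lemma 3.1.** *Let $g$ be regular with mean $0$. There is a smooth $\varphi$ with $\beta^{-1}\mathrm{Id}\preceq\nabla^2\varphi\preceq\alpha^{-1}\mathrm{Id}$ such that $\nabla\varphi$ pushes the probability density $e^{-\varphi}$ to $g$.*

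Existence is due to [10], and the upper bound to Klartag; see [13, Corollary 2.4]. Appendix A gives a short proof of the two-sided statement.

Let $\Phi$ be the Legendre transform of $\varphi$, and put
$$\tau(v)=(\nabla^2\Phi(v))^{-1}=\nabla^2\varphi(\nabla\Phi(v)).$$
Integration by parts against $e^{-\varphi}$ shows that $\tau$ is a Stein kernel [13]: for smooth Lipschitz $f$,
$$\int vf\,g=\int\tau\nabla f\,g,\qquad\text{and so}\qquad\int\tau g=\operatorname{Cov}(g). \tag{3.1}$$
Hence $L=\tau:\nabla^2-\langle v,\nabla\rangle$ is the weighted Laplacian of *velocity space*, by which we mean $\mathbb R^d$ with metric $\tau^{-1}$ and measure $g$.

In the coordinate $u=\nabla\Phi(v)$, the same operator is $(\nabla^2\varphi)^{-1}:\nabla_u^2-\langle\nabla\Psi(\nabla\varphi),\nabla_u\rangle$. Differentiate the Monge–Ampère equation $\log\det\nabla^2\varphi=\Psi(\nabla\varphi)-\varphi$ twice in a direction $a$. This gives the known identity (see [19, Lemma 2.4])
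$$L|a|_\tau^2=-|a|_\tau^2+|\tau a|^2_{\nabla^2\Psi}+Q(a), \tag{3.2}$$
where $Q(a)=\operatorname{tr}(\tau S_a\tau S_a)\ge0$ and $S_a=\nabla^3\Phi[\tau a,\cdot,\cdot]$.

### 3.2. The doubled metric

For $\lambda>0$, let *phase space* be $\mathbb R^{2d}$ with the measure $\mathfrak m=dx\,g(v)\,dv$ and the metric
$$\lambda\,|dx|^2_{\tau(v)^{-1}}+|dv|^2_{\tau(v)^{-1}}.$$
By Lemma 3.1, this metric and that of velocity space are bi-Lipschitz to the Euclidean one. So both are complete, and $\mathfrak m$ has polynomial volume growth.

**Lemma 3.2.** *The Bakry–Émery curvature is at least $\frac12$ on velocity space and at least $-\frac12$ on phase space.*

*Proof.* By rescaling $x$, assume $\lambda=1$. The weighted Laplacian of phase space is $L+\tau:\nabla_x^2$. Let $f=\langle a,v\rangle+\langle b,x\rangle$. The gradients of these functions exhaust each tangent space, and $\Gamma(f)=|a|_\tau^2+|b|_\tau^2$. The weighted Laplacian of $f$ is $-\langle a,v\rangle$. By (3.2) and convexity of $\Psi$,
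$$\Gamma_2(f)=\tfrac12L\big(|a|_\tau^2+|b|_\tau^2\big)+|a|_\tau^2\ge\tfrac12|a|^2_\tau-\tfrac12|b|^2_\tau+\tfrac12Q(a)+\tfrac12Q(b).$$
Up to symmetry in the first two indices, the nonzero Christoffel symbols of the first kind are
$$\Gamma_{v_iv_j,v_k}=\Gamma_{v_ix_j,x_k}=-\Gamma_{x_ix_j,v_k}=\tfrac12\Phi_{ijk}.$$
So the Riemannian Hessian of $f$ has $vv$ block $-\frac12S_a$, $xx$ block $\frac12S_a$, and two mixed blocks $-\frac12S_b$. Its squared norm is $\frac12Q(a)+\frac12Q(b)$. By Bochner's formula, the curvature tensor evaluated on the gradient of $f$ is at least
$$\tfrac12|a|_\tau^2-\tfrac12|b|^2_\tau\ge-\tfrac12\Gamma(f).$$
On velocity space, $b=0$ and the squared norm of the Hessian is $\frac14Q(a)$. This gives the bound $\frac12$, which is Kolesnikov's [18, Theorem 4.3]. ∎

### 3.3. The form used for free transport

Write $\mathcal H$, $\mathcal I_\lambda$ and $\mathcal W_\lambda$ for the quantities of (F2) on phase space. If $\rho=\mathrm{Law}(Z,V)$, then $\mathcal H(\rho)=\mathcal D_g(V|Z)-\mathrm h(Z)$. The shears $(x,v)\mapsto(x+tv,v)$ preserve $\mathfrak m$, and hence $\mathcal H$.

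**Lemma 3.3.** *Let $\rho=\mathrm{Law}(Z,V)$ for a smooth pair with $\mathcal D:=\mathcal D_g(V|Z)<\infty$. Let $\sigma$ have a smooth positive density, finite second moments and finite $\mathcal H(\sigma)$. Then*
$$\mathcal D\le16\big[\mathcal H(\rho)-\mathcal H(\sigma)+\mathcal I_\lambda(\sigma)+\mathcal W_\lambda(\rho,\sigma)^2\big].$$

*Proof.* Keep $Z$ fixed, and move each conditional law of $V$ a fraction $\vartheta$ of the way to $g$ along the Wasserstein geodesic of velocity space. Call the resulting law $\rho'$. Displacement convexity and Talagrand's inequality with $K=\frac12$ give
$$\mathcal H(\rho')\le\mathcal H(\rho)-\vartheta\mathcal D,\qquad\mathcal W_\lambda(\rho,\rho')^2\le4\vartheta^2\mathcal D.$$
By (2.3) with $K=-\frac12$, Young's inequality and the triangle inequality,
$$\mathcal H(\sigma)-\mathcal H(\rho')\le\mathcal I_\lambda(\sigma)+\tfrac12\mathcal W_\lambda(\sigma,\rho')^2\le\mathcal I_\lambda(\sigma)+\mathcal W_\lambda(\rho,\sigma)^2+4\vartheta^2\mathcal D.$$
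Thus $(\vartheta-4\vartheta^2)\mathcal D$ is at most the bracket in the statement. Take $\vartheta=\frac18$. ∎

**Proposition 3.4.** *Let $g$ be regular and isotropic, let $(X,V)$ be smooth, and let $V'\sim g$ be independent of $X$. Then*
$$\mathcal E_g(t)\le144\,\mathcal E_g(0)+32\,t^2J(X), \tag{3.3}$$
$$\mathrm h(X+V')-\mathrm h(X)\le144\,\delta+64\sqrt{\delta\,J(Y)}, \tag{3.4}$$
$$\mathrm h(X+V')-\mathrm h(X)\le J(X). \tag{3.5}$$

*Proof.* For the first two bounds we may assume $\mathcal E_g(0)<\infty$ and $t\neq0$. Put
$$\rho_t=\mathrm{Law}(X+tV,V),\qquad\sigma_t=\mathrm{Law}(X+tV',V').$$
Then $\mathcal H(\rho_t)=\mathcal E_g(0)-\mathrm h(X)$ and $\mathcal H(\sigma_t)=-\mathrm h(X)$. Given $X$, couple $V$ and $V'$ optimally in velocity space. The map $v\mapsto(x+tv,v)$ multiplies the lengths of curves by $(1+\lambda t^2)^{1/2}$. So Talagrand's inequality gives
$$\mathcal W_\lambda(\rho_t,\sigma_t)^2\le4(1+\lambda t^2)\,\mathcal E_g(0). \tag{3.6}$$
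Let $p$ be the density of $X$ and $\xi$ its score. By independence and (3.1), $\mathbb E|\xi(X)|^2_{\tau(V')}=J(X)$.

The law $\sigma_t$ has density $p(x-tv)$ with respect to $\mathfrak m$, so $\mathcal I_\lambda(\sigma_t)=(t^2+\lambda^{-1})J(X)$. Lemma 3.3 with $\rho=\rho_t$, $\sigma=\sigma_t$ and $\lambda=t^{-2}$ gives (3.3).

For (3.4), take $\rho=\sigma_1$ and $\sigma=\mathrm{Law}(Y)\otimes g$. Then $\mathcal D=\mathrm h(X+V')-\mathrm h(X)$ and $\mathcal I_\lambda(\sigma)=J(Y)/\lambda$. By (2.1), $\mathcal H(\rho)-\mathcal H(\sigma)=\mathrm h(Y)-\mathrm h(X)\le\delta$. Talagrand's inequality given $Y$ yields $\mathcal W_\lambda(\rho_1,\sigma)^2\le4\mathcal E_g(1)$. With (3.6) and the Cauchy–Schwarz inequality, $\mathcal W_\lambda(\rho,\sigma)^2\le4(2+\lambda)\delta$. Hence
$$\mathcal D\le16\big[9\delta+4\lambda\delta+J(Y)/\lambda\big],$$
and we optimize over $\lambda$.

For (3.5), note that given $X+V'=y$, the density of $V'$ relative to $g$ is proportional to $p(y-v)$. Apply the logarithmic Sobolev inequality of velocity space to it and average over $y$. ∎

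## 4. Gaussian smoothing at one scale

### 4.1. Independent velocities

**Proposition 4.1.** *Let $g$ be regular and isotropic, let $X$ be smooth, and let $V'\sim g$ be independent of $X$. Then $F(X)\le C\Delta$, where $\Delta=\mathrm h(X+V')-\mathrm h(X)$.*

*Proof. Uniformly log-concave noise.* Let $W$ be independent of $X_r$. Suppose it has a regular density with $\alpha\ge1$, mean $a$ and covariance $A$. Let $\tau=\tau(W)$ be its Stein kernel, obtained after centering, so that $0\preceq\tau\preceq\mathrm{Id}$ and $\mathbb E\tau=A$.

Let $\xi$ be the score of $X_r$ evaluated at $X_r$, and put
$$\bar\xi=\mathbb E[\xi\,|\,X_r+W],\qquad m=\mathbb E[W-a\,|\,X_r+W].$$
Then $\bar\xi$ is the score of $X_r+W$, so $\mathbb E|\xi-\bar\xi|^2=J(X_r)-J(X_r+W)$. Talagrand's inequality gives $\mathbb E|m|^2\le2I(W;X_r+W)$.

Apply (3.1) to $w\mapsto p_r(y-w)$, where $p_r$ is the density of $X_r$. This gives $\mathbb E[\tau\xi\,|\,X_r+W]=-m$. Therefore
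$$\mathbb E|\xi|_\tau^2=\mathbb E\langle\tau\xi,\xi-\bar\xi\rangle-\mathbb E\langle m,\bar\xi\rangle\le\tfrac12\mathbb E|\xi|_\tau^2+\tfrac12\mathbb E|\xi-\bar\xi|^2+\big(\mathbb E|m|^2J(X_r)\big)^{1/2}.$$
Since $\tau$ and $\xi$ are independent,
$$A:\mathsf J(X_r)\le J(X_r)-J(X_r+W)+2\big(2I(W;X_r+W)\,J(X_r)\big)^{1/2}. \tag{4.1}$$

*Decomposition of $g$.* Let $U=V'+G'$, with $G'$ another independent standard Gaussian. Given $U=u$, the law of $V'$ is regular with $\alpha\ge1$. Its mean $a(u)$ and covariance $A(u)$ satisfy $\nabla a=A\preceq\mathrm{Id}$. The Poincaré constant of $U$ is at most $P+1$. So for every unit vector $e$,
$$1=\mathbb E|e|_{A(U)}^2+\operatorname{Var}\langle a(U),e\rangle\le\mathbb E|e|^2_{A(U)}+(P+1)\,\mathbb E|A(U)e|^2\le(P+2)\,\mathbb E|e|^2_{A(U)}.$$

Apply (4.1) given $U$ and average. Use the convexity of $J$ and the bound $I(V';X_r+V'\,|\,U)\le I(V';X_r+V')\le\Delta$. This gives
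$$\frac{J(X_r)}{P+2}\le J(X_r)-J(X_r+V')+2\sqrt{2\Delta J(X_r)}.$$
The last term is at most $\frac{J(X_r)}{2(P+2)}+4(P+2)\Delta$.

*Integration.* By (F1), $\int_0^1J(X_r)\,dr=2F(X)$ and
$$\int_0^1\big[J(X_r)-J(X_r+V')\big]\,dr=2\Delta-2\big[\mathrm h(X_1+V')-\mathrm h(X_1)\big]\le2\Delta.$$
Hence $F(X)\le(P+2)(4P+10)\Delta$. ∎

### 4.2. Dependent velocities

In the next statement the velocity may be modified separately at the two ends of the flight, at a quadratic cost.

**Proposition 4.2.** *Let $g$ be regular and isotropic. Let $X,V,V^0,V^1$ be jointly distributed with finite second moments, and let $Y=X+V$. Then $J(X_1)\le C\ell$, where*
$$\ell=\mathbb E|V-V^0|^2+\mathcal D_g(V^0|X)+\mathbb E|V-V^1|^2+\mathcal D_g(V^1|Y).$$

*Proof.* Assume $\ell<\infty$. The hypotheses are symmetric under
$$(X,V,V^0,V^1,g)\mapsto(Y,-V,-V^1,-V^0,g(-\,\cdot)).$$
Put $Z=X+V^0$ and $u(s)=J(X_s)+J(Y_s)+\ell$. Fix $0<s\le\frac14$ and let $\varepsilon=\sqrt{\ell u(s)}$, so that $\ell\le\varepsilon\le u(s)$.

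*Comparison of entropies.* Let $r\ge s$. By (2.4), $\mathrm h(Z_r)\le\mathrm h(Y_r)+\varepsilon$. By (2.1) for the smooth pair $(X_r,V^0)$,
$$0\le\mathcal D_g(V^0|Z_r)\le\ell+\mathrm h(Z_r)-\mathrm h(X_r).$$
So $\mathrm h(X_r)\le\mathrm h(Y_r)+2\varepsilon$, and by symmetry $\mathrm h(Y_r)\le\mathrm h(X_r)+2\varepsilon$. It follows that
$$-\varepsilon\le\mathrm h(Z_r)-\mathrm h(X_r)\le3\varepsilon,\qquad\delta(X_r,V^0)\le5\varepsilon.$$
Using this at $r=s$ and $r=2s$, together with (2.2), we get
$$\tfrac s2J(Z_{2s})\le\mathrm h(Z_{2s})-\mathrm h(Z_s)\le\tfrac s2J(X_s)+4\varepsilon.$$
Thus $J(Z_{2s})\le9u(s)/s$.

*A recursion.* Apply (2.2), then Proposition 4.1 to $X_{2s}$, then (3.4) to the pair $(X_{2s},V^0)$:
$$sJ(X_{4s})\le F(X_{2s})\le C\big[\mathrm h(X_{2s}+V')-\mathrm h(X_{2s})\big]\le C\big(\varepsilon+\sqrt{\varepsilon u(s)/s}\big).$$
The same bound holds for $Y$ by symmetry. Therefore
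$$u(4s)\le Cs^{-2}\ell^{1/4}u(s)^{3/4}.$$
Let $M=\sup_{0<s\le1}s^8u(s)$, which is finite because $u(s)\le2d/s+\ell$. Multiplying the recursion by $(4s)^8$ and taking the supremum gives $M\le C\ell^{1/4}M^{3/4}$. Hence $J(X_1)\le M\le C\ell$. ∎

## 5. Stochastic localization and summation over scales

In this section $g$ is regular and isotropic, and $t$ denotes the time of the localization process.

### 5.1. Observing the velocity

We use Eldan's process [12] in its filtering form. For a law $\nu$, a vector $\theta$ and a matrix $\Theta\succeq0$, let $\nu_{\theta,\Theta}$ be the probability law proportional to $e^{\langle\theta,v\rangle-|v|_\Theta^2/2}\,\nu(dv)$.

Let $V$ be bounded and let $B$ be an independent Brownian motion. Starting from $\theta_0=0$ and $\Theta_0=0$, solve
$$d\theta_t=A_t^{-1}V\,dt+A_t^{-1/2}\,dB_t,\qquad d\Theta_t=A_t^{-1}\,dt,$$
where $a_t$ and $A_t$ are the mean and covariance of the regular density $g_t=g_{\theta_t,\Theta_t}$. The coefficients are computed from $g$, whatever the law of $V$.

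The Brascamp–Lieb and Cramér–Rao inequalities give $\alpha\,\mathrm{Id}+\Theta_t\preceq A_t^{-1}\preceq\beta\,\mathrm{Id}+\Theta_t$. Consequently
$$\alpha e^t\,\mathrm{Id}\preceq A_t^{-1}\preceq\beta e^t\,\mathrm{Id},\qquad\Theta_{t+1}\succeq e\,\Theta_t. \tag{5.1}$$
The coefficients are smooth, so for each value of $V$ there is a unique global solution. Let $(\mathcal F_t)$ be the filtration of $\theta$.

We recall three standard facts of filtering [20]. Let $\nu=\mathrm{Law}(V)$.

- By Girsanov's theorem and Bayes' rule, $\mathrm{Law}(V|\mathcal F_t)=\nu_t:=\nu_{\theta_t,\Theta_t}$. Likewise, $g_t$ is the posterior for the prior $g$.
- Let $b_t$ be the mean of $\nu_t$. Then $d\theta_t=A_t^{-1}b_t\,dt+A_t^{-1/2}d\hat B_t$ for an $(\mathcal F_t)$-Brownian motion $\hat B$.
- By Itô's formula,
$$d\nu_t=\nu_t\,\langle v-b_t,\,d\theta_t-A_t^{-1}b_t\,dt\rangle,\qquad dg_t=g_t\,\langle v-a_t,\,d\theta_t-A_t^{-1}a_t\,dt\rangle. \tag{5.2}$$

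Assume $\mathrm{KL}(\nu\|g)<\infty$, and put $k(t)=\mathbb E\,\mathrm{KL}(\nu_t\|g_t)$. By the chain rule, $k(0)-k(t)$ is the relative entropy between the laws of the observation up to time $t$ under the priors $\nu$ and $g$. So Girsanov's theorem gives
$$k(0)-k(t)=\tfrac12\int_0^t\mathbb E|b_s-a_s|^2_{A_s^{-1}}\,ds. \tag{5.3}$$

### 5.2. The one-scale costs are integrable

**Lemma 5.1.** *There are random vectors $\tilde V_1,\tilde V_2,\dots$ with finite second moments such that*
$$\sum_{n\ge1}\int_{n-1}^n\mathbb E\Big[|V-\tilde V_n|^2_{A_t^{-1}}+\mathrm{KL}\big(\mathrm{Law}(\tilde V_n|\mathcal F_t)\,\big\|\,g_t\big)\Big]dt\le14\,\mathrm{KL}(\nu\|g).$$

*Proof.* Let $\tilde V_n$ be the image of $V$ under the optimal transport map from $\nu_n$ to $g_n$ for the cost $|\cdot|^2_{\Theta_n}$. Put
$$w_n^2=\mathbb E|V-\tilde V_n|^2_{\Theta_n},\qquad\Delta_n=k(n-1)-k(n).$$
Since $-\nabla^2\log g_n\succeq\Theta_n$, Talagrand's inequality gives $w_n^2\le2k(0)$.

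*The entropy terms.* Let $t\in[n-1,n]$ and condition on $\mathcal F_t$. Draw a velocity, continue its observation until time $n$, and then draw a point from $g_n$. If the velocity is drawn from $\nu_t$, the point has law $\mathrm{Law}(\tilde V_n|\mathcal F_t)$. If the velocity is drawn from $g_t$, the point has law $g_t$. By the chain rule, the relative entropy between the two laws of the observation has mean $k(t)-k(n)$. Data processing gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde V_n|\mathcal F_t)\,\big\|\,g_t\big)\le\Delta_n. \tag{5.4}$$
So the entropy terms contribute at most $\sum_n\Delta_n\le k(0)$.

*The quadratic terms.* Since $\int_{n-1}^nA_t^{-1}dt\preceq\Theta_n$, these contribute at most $\sum_nw_n^2$. Given $\mathcal F_n$, pass from $\nu_n$ to $g_n$ through $\mathrm{Law}(\tilde V_{n+1}|\mathcal F_n)$, in the Wasserstein distance of the norm $|\cdot|_{\Theta_n}$. Bound the first leg by the coupling $(V,\tilde V_{n+1})$ and (5.1). Bound the second by Talagrand's inequality and (5.4). By Minkowski's inequality,
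$$w_n\le e^{-1/2}w_{n+1}+\sqrt{2\Delta_{n+1}}.$$
As $(w_n)$ is bounded, iteration gives $w_n\le\sum_{j\ge0}e^{-j/2}\sqrt{2\Delta_{n+1+j}}$. Young's convolution inequality then yields
$$\sum_nw_n^2\le2(1-e^{-1/2})^{-2}k(0)\le13\,k(0).\qquad∎$$

### 5.3. The one-scale Fisher informations control the entropy

Now let $(X,V)$ be tame and independent of $B$. Let $j_t$ be the Fisher information of $A_t^{-1/2}X+G$ under the conditional law given $\mathcal F_t$.

**Lemma 5.2.** *If $\mathcal E_g(0)<\infty$, then*
$$F(X)\le2\,\mathcal E_g(0)+24P\int_0^\infty\mathbb E\,j_t\,dt.$$

*Proof.* Put
$$\eta_t=\mathbb E\Big[\big|\mathbb E[V|X,\mathcal F_t]-a_t\big|^2_{A_t^{-1}}\,\Big|\,\mathcal F_t\Big].$$
Applying (5.3) conditionally on $X$ gives $\int_0^\infty\mathbb E\,\eta_t\,dt\le2\mathcal E_g(0)$.

Fix $r\in[1,2]$. Let $\mathsf H_t$ be the differential entropy of the conditional law of $Z=X+(rA_t)^{1/2}G$ given $\mathcal F_t$. This law is a Gaussian convolution of a compactly supported measure. Its score has linear growth and bounded derivatives, which justifies the differentiations and integrations by parts below. The process $\mathsf H_t$ is bounded and is a smooth function of $(\theta_t,\Theta_t)$.

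*The drift.* To compute the drift at a given state, make a fixed linear change of coordinates after which $A_t=\mathrm{Id}$ at that state. This shifts $\mathsf H$ by a constant and preserves $j_t$ and $\eta_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Let $p$ and $\xi$ be the conditional density and score of $Z$, and put
$$H=\nabla\xi,\qquad m(z)=\mathbb E_t[V|Z=z]-b_t,\qquad\mu=m+b_t-a_t.$$
Since $\mathbb E_tm=0$, Jensen's inequality gives $\mathbb E_t|m|^2\le\mathbb E_t|\mu|^2\le\eta_t$.

Let $T_i$ be the centered third-moment matrices of $g_t$. By (5.2),
$$dA_t=\sum_iT_i\big(d\hat B^i_t+(b_t-a_t)_i\,dt\big)-\mathrm{Id}\,dt.$$
With the covariance of the added noise held fixed, (5.2) also gives $dp=p\,\langle m,d\hat B_t\rangle$.

The first variation of $T_i:\mathsf J=\int\langle T_i\nabla p,\nabla p\rangle/p$ in a direction $\dot p$ is $-\int R_i\,\dot p$, where
$$R_i=2\,T_i:H+\langle T_i\xi,\xi\rangle.$$
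Also $T_i:\mathsf J=-\mathbb E_tR_i$, because $\mathbb E_tH=-\mathsf J$.

By Itô's formula and (F1), the drift of $\mathsf H_t$ is the sum of four terms:

- $-\frac12\mathbb E_t|m|^2$, from the quadratic variation of $p$;
- $-\frac r2J-\frac r2\langle b_t-a_t,\mathbb E_tR\rangle$, from the drift of $A_t$;
- $-\frac{r^2}4\sum_i\mathbb E_t\operatorname{tr}(T_iHT_iH)$, from the quadratic variation of $A_t$;
- $-\frac r2\mathbb E_t\langle m,R\rangle$, from the covariation of $p$ and $A_t$.

Here $J=\mathbb E_t|\xi|^2$. Thus
$$-\text{drift}=\tfrac12\mathbb E_t|m|^2+\tfrac r2J+\tfrac{r^2}4\sum_i\mathbb E_t\operatorname{tr}(T_iHT_iH)+\tfrac r2\mathbb E_t\langle\mu,R\rangle. \tag{5.5}$$

*Bounds.* Put $\kappa=\mathbb E_t\|H\|^2$. By (2.5),
$$\sum_i\mathbb E_t\operatorname{tr}(T_iHT_iH)\le\sum_i\mathbb E_t\|T_iH\|^2\le4P\kappa,\qquad\sum_i\mathbb E_t(T_i:H)^2\le4P\kappa.$$
Write $R_i=T_i:H+D_i$ with $D_i=\operatorname{div}(p\,T_i\xi)/p$. For a vector field $w$, two integrations by parts give
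$$\mathbb E_t\big(\operatorname{div}(pw)/p\big)^2=\mathbb E_t\big[\operatorname{tr}\big((\nabla w)^2\big)-\langle Hw,w\rangle\big].$$
Since $Z$ contains independent Gaussian noise of covariance $r\,\mathrm{Id}$, we have $-H\preceq r^{-1}\mathrm{Id}\preceq\mathrm{Id}$. Taking $w=T_i\xi$ and using (2.5), we get $\sum_i\mathbb E_tD_i^2\le4P(\kappa+J)$. Hence $\mathbb E_t|R|^2\le16P(\kappa+J)$.

The last term of (5.5) is at most $\frac12\eta_t+\frac12\mathbb E_t|R|^2$. Altogether,
$$-\text{drift}\le\eta_t+12P(J+\kappa). \tag{5.6}$$
By (F1), $\partial_rJ=-\kappa$, and $J=j_t$ at $r=1$. So $\int_1^2(J+\kappa)\,dr\le2j_t$.

*Integration.* At time zero, $\mathsf H_0=\mathrm h(X_r)\ge\mathrm h(X_1)$. Let $N$ be the Gaussian part of $X$. Then (F1) gives
$$\mathbb E\,\mathsf H_t\le\mathrm h(X|\mathcal F_t)+\mathbb E\,A_t:\operatorname{Cov}(N)^{-1}.$$
By (5.1), $\limsup_{t\to\infty}\mathbb E\,\mathsf H_t\le\mathrm h(X)$. Integrate (5.6) in time and take expectations. Stopping removes the local martingale, because $\mathsf H$ is bounded and the right side of (5.6) is nonnegative. Averaging over $r\in[1,2]$ completes the proof. ∎

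## 6. Proof of the main theorems

*Regular densities and tame pairs.* Let $g$ be regular and let $(X,V)$ be tame with $\delta<\infty$. Both theorems are unchanged when $V$ and $g$ are translated together, or when one invertible linear map is applied to $X$, $V$ and $g$. So we may assume that $g$ is isotropic, and then $F_\Sigma=F$.

Run the process of Section 5. Apply Lemma 5.1 conditionally on $X$, with $\nu=\mathrm{Law}(V|X)$, and call the resulting vectors $V_n^0$. Apply it conditionally on $Y$ to get $V^1_n$. The transport maps can be chosen measurably in the conditioning [23, Corollary 5.22].

For $t\in(n-1,n]$, condition on $\mathcal F_t$ and pass to the coordinates $A_t^{-1/2}x$ and $A_t^{-1/2}(v-a_t)$, in which $g_t$ is isotropic. Proposition 4.2 for $(X,V,V_n^0,V_n^1)$ gives $j_t\le C\ell_t$, where $\ell_t$ is the cost $\ell$ for this conditional law. Its mean is the sum of the two integrands from Lemma 5.1, averaged over $X$ and over $Y$ respectively. Therefore
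$$\int_0^\infty\mathbb E\,j_t\,dt\le C\int_0^\infty\mathbb E\,\ell_t\,dt\le14C\big(\mathcal D_g(V|X)+\mathcal D_g(V|Y)\big)=14C\delta.$$
Lemma 5.2 now gives $F(X)\le C_1\delta$. This is Theorem 2(1).

For Theorem 1, let $t$ again denote the time of flight. By (2.1) and $\mathrm h(X+tV)\le\mathrm h(X_1+tV)$,
$$\mathcal E_g(t)\le\mathcal E_g(0)+F(X)+\big[\mathrm h(X_1+tV)-\mathrm h(X_1)\big].$$
By (2.1) and (3.3) for the pair $(X_1,V)$, the bracket is at most $144\,\mathcal E_g(0)+32t^2J(X_1)$. Also $J(X_1)\le2F(X)$ by (2.2). Hence
$$\mathcal E_g(t)\le145\,\mathcal E_g(0)+(1+64t^2)F(X)\le C_0(1+t^2)\,\delta.$$
In the same way, (3.5) gives the upper bound of Theorem 2(2):
$$\mathrm h(X+V')-\mathrm h(X)\le F(X)+J(X_1)\le3F(X).$$

*General log-concave densities.* Write $g=e^{-\Psi}$ with $\Psi$ convex and lower semicontinuous. The Moreau envelopes $\inf_u[\Psi(u)+\frac n2|v-u|^2]$ increase to $\Psi$, have Hessian between $0$ and $n\,\mathrm{Id}$, and share a lower bound that grows linearly in $|v|$. Convolve the $n$th envelope with $\mathcal N(0,n^{-2}\mathrm{Id})$, which raises it by at most $d/(2n)$. Add $|v|^2/n$ and normalize.

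This gives regular densities $g_n$ that converge to $g$ in $L^1$, with converging covariances. Moreover, $-\log g_n\le-\log g+o(1)$ uniformly on bounded sets. So $\limsup_n\mathcal E_{g_n}(i)\le\mathcal E_g(i)$ for $i=0,1$ and every tame pair. For tame $X$, $F_\Sigma(X)$ is continuous in $\Sigma$. The left sides of our three inequalities are relative entropies, which are jointly lower semicontinuous under weak convergence. So the inequalities pass to the limit.

*General pairs.* Condition on $\Omega_R=\{|X|+|V|\le R\}$, and write $\mathcal E_g^R$ for the resulting quantities. With $\mathrm H_2$ the binary entropy, the chain rule gives
$$\mathbb P(\Omega_R)\,\mathcal E^R_g(i)\le\mathcal D_g(V\,|\,X+iV,\mathbf 1_{\Omega_R})\le\mathcal E_g(i)+\mathrm H_2(\mathbb P(\Omega_R)),\qquad i=0,1.$$
Adding independent Gaussian noise of covariance $R^{-1}\mathrm{Id}$ to the position makes the pair tame and does not increase these quantities. Let $R\to\infty$ and use lower semicontinuity again. For the upper bound of Theorem 2(2), condition on $\{|X|\le R\}$ and apply the same estimate to $I(G;X+\Sigma^{1/2}G)$.

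Finally, the lower bound of Theorem 2(2) is part (1) with $V=V'$, for which $\mathcal E_g(0)=0$ and $\mathcal E_g(1)=I(V';X+V')$. ∎

## 7. Bilinear averages and random-walk Metropolis

*Bilinear averages.* For $t\in[0,1]$ and measurable $f_1,f_2\ge0$, put
$$B_{g,t}(f_1,f_2)(y)=\int f_1(y-tv)\,f_2(y+(1-t)v)\,g(v)\,dv.$$

**Corollary 7.1.** *There is an absolute $p_0<2$ such that, for all $p\in[p_0,2]$, all $d$, all log-concave probability densities $g$ on $\mathbb R^d$ and all $t\in[0,1]$,*
$$\|B_{g,t}(f_1,f_2)\|_{p/2}\le\|f_1\|_p\,\|f_2\|_p.$$

*Proof.* By monotone convergence, assume that $f_1$ and $f_2$ are simple functions with bounded support. Put $b=B_{g,t}(f_1,f_2)$ and $\mathcal Z=\int b^{p/2}$, and assume $\mathcal Z>0$. Let $(M,V)$ have density
$$\mathcal Z^{-1}\,b(y)^{p/2-1}f_1(y-tv)\,f_2(y+(1-t)v)\,g(v)$$
on $\{b(y)>0\}$, and put $X=M-tV$. This pair is bounded, and the quantities
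$$\mathcal E_g(t)=\mathbb E\log\frac{f_1(X)f_2(Y)}{b(M)},\qquad\mathrm h(M)=\log\mathcal Z-\tfrac p2\,\mathbb E\log b(M)$$
are finite. Since $g$ is bounded, the joint entropy is finite too, so (2.1) applies.

Gibbs' inequality gives $\mathbb E\log f_1^p(X)\le\log\int f_1^p-\mathrm h(X)$, and likewise for $f_2$ and $Y$. By (2.1), $2\mathrm h(M)-\mathrm h(X)-\mathrm h(Y)=2\mathcal E_g(t)-\delta$. Combining these,
$$2\log\mathcal Z\le\log\int f_1^p+\log\int f_2^p+(2-p)\,\mathcal E_g(t)-\delta.$$
By Theorem 1, the last two terms have a nonpositive sum if $2-p\le1/(2C_0)$. ∎

*Acceptance rates.* For a probability density $\pi$, put
$$\mathrm{acc}(\pi,g)=\iint\min\{\pi(x),\pi(x+v)\}\,g(v)\,dv\,dx.$$
For even $g$, this is the stationary acceptance rate of random-walk Metropolis with target $\pi$ and increments drawn from $g$.

**Corollary 7.2.** *For every probability density $\pi$ and every log-concave $g$ with covariance $\Sigma$,*
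$$\mathrm{acc}(\pi,\mathcal N(0,\Sigma))\ge\mathrm{acc}(\pi,g)^{1+2C_1}.$$

In particular, on any target, the rejection rate of the Gaussian proposal is at most an absolute multiple of that of any even log-concave proposal with the same covariance.

*Proof.* Write $\pi$ as a mixture of the uniform densities on its superlevel sets. Then $\mathrm{acc}(\pi,\cdot)$ is the same mixture of their acceptance rates. By Jensen's inequality and approximation, we may assume that $\pi$ is uniform on a bounded set $K$ and that $q=\mathrm{acc}(\pi,g)>0$.

Let $(X,V)$ have density $\mathbf 1_K(x)\mathbf 1_K(x+v)g(v)/(q|K|)$. Then
$$0\le\mathcal E_g(0)=\mathrm h(X)-\log(q|K|)\le\log(1/q),$$
and likewise $\mathcal E_g(1)\le\log(1/q)$.

Let $\gamma$ be the density of $\mathcal N(0,\Sigma/2)$, let $N\sim\gamma$ be independent of $X$, and put $U=X+N$ and $f=\mathbf 1_K*\gamma$. By Theorem 2(1),
$$I(N;U)=\mathrm h(U)-\mathrm h(X)\le F_\Sigma(X)\le2C_1\log(1/q).$$
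Given $U$, the vector $N$ lies in a set of $\gamma$-measure $f(U)$, so $I(N;U)\ge-\mathbb E\log f(U)$. By Gibbs' inequality,
$$\log\int f^2\ge2\,\mathbb E\log f(U)+\mathrm h(U)\ge\mathrm h(X)-I(N;U)\ge\log\big(q^{1+2C_1}|K|\big).$$
Finally, $\int f^2=|K|\,\mathrm{acc}(\pi,\mathcal N(0,\Sigma))$. ∎

## 8. Discussion and open problems

*The constants.* Our constants are large. Proposition 2.1 shows only that the best factor on $[0,1]$ exceeds $1$. We do not know its value, or which densities $g$ satisfy (1.1) with factor $1$.

*The use of the KLS theorem.* Theorem 2 contains the slicing theorem. Theorem 1 makes no reference to a covariance matrix, and it may have a more elementary proof.

*Samplers with other kinetic energies.* Theorem 1 supplies the free-flight estimate for a linear drift $\dot x=v$ with log-concave velocities. We have not derived a mixing bound from it. For a general kinetic energy $\Psi$ the drift is $\dot x=\nabla\Psi(v)$, and the law of $\nabla\Psi(V)$ need not be log-concave. That case is not covered.

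## Appendix A. Proof of Lemma 3.1

Let $\mathcal K$ be the set of $C^1$ functions $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\beta^{-1}\mathrm{Id}\preceq\nabla^2\varphi\preceq\alpha^{-1}\mathrm{Id}$ in the sense of distributions. It is convex, and compact for locally uniform convergence.

For $\varphi\in\mathcal K$, let $\nabla\chi$ be the Brenier map from the normalized density $e^{-\varphi}$ to $g$. Caffarelli's contraction theorem [9] says that a Brenier map is $\sqrt{c/c'}$-Lipschitz if the source potential has Hessian at most $c$ and the target potential has Hessian at least $c'$. Applied to $\nabla\chi$ and to its inverse, it gives $\beta^{-1}\mathrm{Id}\preceq\nabla^2\chi\preceq\alpha^{-1}\mathrm{Id}$.

Let $z$ be the minimizer of $\chi$. The map $\varphi\mapsto\chi(\cdot+z)-\chi(z)$ sends $\mathcal K$ into itself. It is continuous, by uniqueness and stability of Brenier maps. So it has a fixed point $\varphi$, by the Schauder–Tychonoff theorem.

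At this fixed point, $\nabla\varphi(\cdot-z)$ pushes the normalized density $e^{-\varphi}$ to $g$. Since $g$ has mean zero and $\int\nabla\varphi\,e^{-\varphi}=0$,
$$\int\langle\nabla\varphi(u)-\nabla\varphi(u-z),z\rangle\,e^{-\varphi(u)}\,du=0.$$
Strong convexity forces $z=0$. Add a constant to normalize $e^{-\varphi}$. Caffarelli's interior regularity theory [7, 8] makes $\varphi$ locally $C^{2,\epsilon}$. Schauder estimates for the Monge–Ampère equation then make it smooth. ∎

## Appendix B. Proof of Proposition 2.1

In all three examples $V\sim g$ is independent of $X$. So $\mathcal E_g(0)=0$ and $\mathcal E_g(t)=\mathrm h(X+tV)-\mathrm h(X)$. In the first two, $X$ is uniform on $\bigcup_{k=1}^n[2k,2k+1]$, so $\mathrm h(X)=\log n$. There the bounded regions at the two ends of the support contribute $O(n^{-1}\log n)$ to each entropy.

(1) Let $g$ be uniform on $[0,3]$. Away from the ends, $X+\frac23V$ has density $1/(2n)$. The density of $X+V$ there is $\phi/(2n)$, where $\phi$ is $2$-periodic, has mean $1$ and is not constant. As $n\to\infty$,
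$$\mathcal E_g(\tfrac23)\to\log2,\qquad\mathcal E_g(1)\to\log2-\tfrac12\int_0^2\phi\log\phi<\log2.$$

(2) Let $g$ be uniform on $[0,\epsilon]\cup[2,2+\epsilon]$. As $n\to\infty$ and then $\epsilon\to0$, we have $\mathcal E_g(1)\to0$ and $\mathcal E_g(\frac12)\to\log2$.

(3) Let $g=\mathcal N(0,1)$ and $X\sim\mathcal N(0,n)$. Then $\mathcal E_g(t)=\frac12\log(1+t^2/n)$, so $\mathcal E_g(t)/\mathcal E_g(1)\to t^2$. ∎
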